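# Global Convergence versus Newton Speed: Sharp Limits for Rational Generalized Eigendecomposition Algorithms

Claude

*Autonomous unpublished manuscript*

The modified Newton rule of Yang, Yang, Xi, Guo, and Sheng finds the principal generalized eigenvector from almost every start, but converges only linearly. We determine how far such a rule can be improved when the matrices are known exactly. We consider fixed rational recursions on finitely many past weight vectors that commute with phase rotation and have a nonzero denominator at the solution. None of them is both globally and superlinearly convergent. For dimension $M$ and logarithmic eigengap $\delta\le 1/2$, the least degree in the first matrix that permits global convergence with local factor $\rho\le1/2$ is $\kappa\ln(e/(\kappa^2\delta))\ln(1/\rho)$ up to absolute constants, where $\kappa=\min(M-1,\delta^{-1/2})$. We then allow arbitrary auxiliary variables. Global superlinear convergence of a rational recursion becomes possible, but requires at least $2^{M-1}$ attracting equilibria on some open set of inputs. An explicit quadratically convergent algorithm attains this number.

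## 1. INTRODUCTION

Adaptive receivers and discriminant analysis often require the solution of

$$R_yw=\lambda R_xw \tag{1}$$

with the largest $\lambda$, where $R_y$ and $R_x$ are $M\times M$ Hermitian positive-definite matrices and $M\ge2$. An abrupt change of environment can leave the weight vector anywhere. An updating rule should therefore converge from almost every state, and it should also be fast near the solution.

Mathew and Reddy [1] applied a quasi-Newton method to a penalty function for the smallest eigenvalue. For the largest one, Yang et al. [2] used the cost $w^HR_xw-\ln(w^HR_yw)$ and removed one term from its Hessian. Their rule needs no step size, comparison, or square root. It converges globally, but only linearly. Rayleigh quotient iteration converges cubically, but is attracted by every simple eigenvector [3]. Noda-type iterations [4, 5] obtain both speed and the right limit, using entrywise positivity and comparisons. We ask whether a better Hessian approximation, or any other rational formula, could obtain both for (1).

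Earlier impossibility results do not settle this question. McMullen [6] and Doyle and McMullen [7] studied complex-analytic iterations that may converge to any root of a polynomial. Their obstruction disappears when conjugation is allowed [8], as it is here. Wasilkowski [9] treated iterations with limited information about a general function. The eigenvector lower bound of Simchowitz et al. [10] restricts access to matrix-vector products. Our rules see every matrix entry and may use traces, determinants, and linear solves.

In this paper, we prove that rational rules on the weight vector cannot have both properties. We find the best compromise, up to absolute constants, simultaneously in the dimension, the gap, and the rate. We also find the exact worst-case number of equilibria needed to escape the obstruction through auxiliary variables.

Several of our tools are borrowed. Transferring an identity from one root to its conjugates is classical in iteration theory; see [7, 11]. The scalar estimate and dyadic product in Appendix C follow Newman [12] and the theory of Zolotarev's problem [13]. Sherstov [14] proved an analogous trade-off between polynomial and rational approximation for disjunctions of Boolean functions. Appendix D uses symmetrization as in [15]. Appendix E uses the representation of solution counts by sums of signs [16] and the fan argument of real algebraic geometry [17].

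Section 2 defines the class of rules. Section 3 gives the lower bounds and matching algorithms. Section 4 contains examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. RATIONAL UPDATING RULES

### 2.1. The modified Newton rule

A *pencil* is a pair $(R_y,R_x)$ as in (1). Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_M>0$, its $R_x$-orthonormal eigenvectors are $u_i$, and its *gap* is $\ln(\lambda_1/\lambda_2)$. Put $A=R_x^{-1}R_y$. Equation (27) of [2] can be written as

$$w^+=\frac{2v}{1+v^HR_xv},\qquad v=\frac{Aw}{w^HR_yw}. \tag{2}$$

Its directions are those of the power method. As in the convergence analysis of [2], we take the pencil to be fixed and known.

### 2.2. Problem formulation

A polynomial in complex variables will mean a polynomial in their real and imaginary parts. A *rule of degree at most $d$* is a recursion

$$w[n+1]=\frac{N(R_y,R_x,z[n])}{D(R_y,R_x,z[n])},\qquad z[n]=(w[n],\dots,w[n-p+1]). \tag{3}$$

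Here $N$ is a vector polynomial and $D$ is a real polynomial, both of total degree at most $d$ in the entries of $R_y$. Replacing $z$ by $e^{j\phi}z$ must multiply $N$ by $e^{j\phi}$ and leave $D$ unchanged. The memory $p$ and the degrees in $R_x$ and $z$ are unrestricted. Rule (2) has $p=1$ and $d=2$.

The rule is *globally convergent* if, for almost every pencil,

- (a) $D\neq0$ at the state $(u_1,\dots,u_1)$;
- (b) from almost every initial state, the iterates are defined and converge to $\gamma u_1$ for some $|\gamma|=1$.

The states $\gamma(u_1,\dots,u_1)$ then form a circle of fixed points. The real Jacobian of $z[n]\mapsto z[n+1]$ fixes the tangent to this circle. The *local factor* is the spectral radius of the Jacobian on the quotient by that tangent. It measures the contraction of the whole state, apart from a common phase. We call the convergence *superlinear* when the factor is zero.

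A globally convergent rule *achieves* $(\delta,\rho)$ if its local factor is at most $\rho$ for almost every pencil with gap at least $\delta$. Let $d^*(M,\delta,\rho)$ be the least degree of such a rule. Its coefficients may depend on $M$, $\delta$, and $\rho$.

Finally, a rule is *covariant* if it commutes with all changes of coordinates $(R_y,R_x,w)\mapsto(S^HR_yS,S^HR_xS,S^{-1}w)$. Rule (2) is covariant. We assume covariance only where stated.

## 3. LOWER BOUNDS AND MATCHING ALGORITHMS

### 3.1. Reinterpretation as a separation problem

We keep one eigenpair fixed and move the other eigenvalues past it. Put $m=M-1$. For invertible $U$, $\lambda>0$, and $x\in(0,\infty)^m$, consider

$$R_x=U^{-H}U^{-1},\qquad R_y=\lambda U^{-H}\operatorname{diag}(1,x_1,\dots,x_m)U^{-1}. \tag{4}$$

The first column $u$ of $U$ is a normalized eigenvector for every $x$. It is principal when all $x_i<1$, and it must not attract when some $x_i>1$. We write $\operatorname{spr}$ for the spectral radius.

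**Lemma 1.** *Consider a globally convergent rule of degree at most $d$. For almost every $(U,\lambda)$, there are a real square matrix polynomial $P(x)$ and a real polynomial $Q(x)\not\equiv0$, both of total degree at most $d$, with the following properties. The local factor of (4) is $\operatorname{spr}P(x)/|Q(x)|$ for almost every $x\in(0,1)^m$, and*

$$\operatorname{spr}P(x)\ge|Q(x)|\quad\text{if }x\in[0,\infty)^m,\ \max_ix_i\ge1. \tag{5}$$

*If the rule achieves $(\delta,\rho)$, then also*

$$\operatorname{spr}P(x)\le\rho|Q(x)|\quad\text{if }x\in[0,e^{-\delta}]^m. \tag{6}$$

*Proof.* See Appendix A. □

**Theorem 2.** *The local factor of a globally convergent rule (3) is positive for almost every pencil.*

*Proof.* See Appendix A. □

Thus no change of cost function or Hessian approximation that stays within (3) gives both global and superlinear convergence.

### 3.2. Derivation of faster rules

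Call $r=a/b$ an *admissible filter* if $a,b$ are real polynomials, $\deg a\ge\deg b$, $b>0$ on $\mathbb R$, and

$$|r(x)|<1\ \ (0\le x<1),\qquad r(1)=1,\qquad r(x)>1\ \ (x>1). \tag{7}$$

Products of admissible filters are admissible. With $\hat\lambda=w^HR_yw/w^HR_xw$, consider

$$w^+=\frac{2}{1+w^HR_xw}\;r(A/\hat\lambda)\,w. \tag{8}$$

**Theorem 3.** *For an admissible filter, (8) is a covariant rule of degree at most $\deg a+(M-1)\deg b$, whose denominator is nonzero for $w\neq0$. If $\lambda_1>\lambda_2$ and $u_1^HR_xw[0]\ne0$, then $w[n]\to\gamma u_1$ with $|\gamma|=1$. The local factor is $\max_{i\ge2}|r(\lambda_i/\lambda_1)|$.*

*Proof.* See Appendix B. □

We use two families of admissible filters:

$$C_{n,\eta}(x)=\frac{T_n(2x/\eta-1)}{T_n(2/\eta-1)},\qquad B_\xi(x)=\frac{(\xi-1+x)^2+\xi^2}{(\xi+1-x)^2+\xi^2}. \tag{9}$$

Here $n\ge1$, $0<\eta<1$, $\xi>0$, and $T_n$ is the Chebyshev polynomial. The first family is the usual Chebyshev acceleration [18]. The second suppresses eigenvalues at relative distance about $\xi$ from the largest one.

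### 3.3. Optimal convergence speed

Define

$$\kappa=\min\{M-1,\delta^{-1/2}\},\qquad \Psi(M,\delta)=\kappa\ln\frac{e}{\kappa^2\delta}. \tag{10}$$

**Theorem 4.** *For all $M\ge2$ and $0<\delta,\rho\le1/2$,*

$$\frac1{100}\,\Psi(M,\delta)\ln\frac1\rho\ \le\ d^*(M,\delta,\rho)\ \le\ 12\,\Psi(M,\delta)\ln\frac1\rho. \tag{11}$$

*A rule of the form (8) meets the upper bound.*

*Proof.* See Appendix C. □

The behavior changes at $\delta=(M-1)^{-2}$. Above this gap, $\Psi=\delta^{-1/2}$, and polynomial filters have optimal order. Below it, denominators become useful, and the required degree grows only logarithmically as the gap shrinks. Memory and loss of covariance gain at most a constant factor in either regime.

For fixed degree and large dimension, we can be more precise.

**Theorem 5.** *Let $d\ge1$, $\delta>0$, $T=T_d(2e^\delta-1)$, and $\varepsilon=2d^2T/(M-1)$. Every rule of degree at most $d$ that achieves $(\delta,\rho)$ satisfies $\rho\ge(1-\varepsilon)/(2T)$. If it is covariant and $p=1$, then*

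$$\rho\ge\frac{1-\varepsilon}{T}. \tag{12}$$

*Rule (8) with $r=C_{d,e^{-\delta}}$ achieves $(\delta,1/T)$.*

*Proof.* See Appendix D. □

*Remark 6.* Suppose that $p=1$ and that the line spanned by $w^+$ depends only on the line spanned by $w$, as in (2). Then Theorem 2 and the lower bounds in Theorems 4 and 5 also hold for the local factor of the direction alone; see Appendix A. For other rules, the theorems concern the whole state and do not exclude faster convergence of individual components.

### 3.4. Newton speed with auxiliary variables

We now drop the requirement that the state consist of weight vectors. A *rational machine* has a state $z\in\mathbb R^L$, with any finite $L$, and equations

$$z^+=F(R_y,R_x,z),\qquad w=W(R_y,R_x,z), \tag{13}$$

where $F$ and $W$ are rational with a common real denominator $D$. An equilibrium is *superstable* if $D\ne0$ there and $\partial F/\partial z$ is nilpotent. The machine is *globally superlinear* if, for almost every pencil, almost every initial state converges to a superstable equilibrium whose output is a nonzero multiple of $u_1$.

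**Theorem 7.** *For a globally superlinear rational machine, the number of superstable equilibria is even for almost every pencil. It is at least $2^{M-1}$ on a nonempty open set of pencils.*

*Proof.* See Appendix E. □

The proof finds this open set among pencils with closely clustered eigenvalues. All the equilibria represent the same eigenvector direction, yet no increase of $L$ or of the degree removes the need for them.

To attain the bound, let $\chi_k(\sigma)$ be the leading principal minor of order $k$ of $\sigma R_x-R_y$. For $1\le k<M$, put $\tau=\sigma+y^2$ and define

$$\begin{aligned}
E_k&=\chi_{k+1}'(\tau)\chi_k(\tau)-\chi_{k+1}(\tau)\chi_k'(\tau),\\
G_k&=\chi_{k+1}(\tau)\,\frac{\chi_k(\tau)-\chi_k(\sigma)}{y^2},\\
f_k(\sigma,y)&=y\left(1-\frac{E_kG_k}{2(E_k^2+G_k^2)}\right).
\end{aligned} \tag{14}$$

The quotient in $G_k$ is a polynomial. The state is $(y_1,\dots,y_{M-1})\in\mathbb R^{M-1}$. One iteration starts from $\sigma_1=(R_y)_{11}/(R_x)_{11}$ and computes

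$$y_k^+=f_k(\sigma_k,y_k),\qquad \sigma_{k+1}=\sigma_k+(y_k^+)^2,\qquad k=1,\dots,M-1. \tag{15}$$

The output is the last column of $\operatorname{adj}(\sigma R_x-R_y)$ at $\sigma=\sigma_1+\sum_ky_k^2$.

**Theorem 8.** *Suppose that $\chi_k$ and $\chi_{k+1}$ have no common root for each $k$, which holds for almost every pencil. Then (15) is defined at every state. From every state with all $y_k\ne0$, it converges quadratically to an equilibrium whose output is a nonzero multiple of $u_1$. It has exactly $2^{M-1}$ superstable equilibria.*

*Proof.* See Appendix F. □

## 4. EXAMPLES

Table 1 compares (2) with the best covariant rule with $p=1$ in the limit $M\to\infty$. The entries are evaluated from Theorem 5.

TABLE 1: Worst-case local factors.

| Bound on $\lambda_2/\lambda_1$ | Rule (2), $d=2$ | Best, $d=1$ | Best, $d=2$ | Best, $d=4$ |
|---|---|---|---|---|
| 0.50 | 0.500 | 0.333 | 0.059 | 0.002 |
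| 0.90 | 0.900 | 0.818 | 0.503 | 0.145 |
| 0.99 | 0.990 | 0.980 | 0.925 | 0.746 |

At degree two, the limiting optimum is $(8e^{2\delta}-8e^\delta+1)^{-1}=1-8\delta+O(\delta^2)$, while (2) gives $1-\delta+O(\delta^2)$. Within this class, letting $M\to\infty$ and then $\delta\to0$, rule (2) can be accelerated by a factor of exactly eight. The faster rule is tuned to $\delta$, but it remains globally convergent if the actual gap is smaller.

In the multicarrier CDMA model of [2], with processing gain $G$ and maximal SINR $s$, the eigenvalue ratio is $(1+s/G)/(1+s)$. For $G=32$ and $s=100$, it is about $0.04$. This is consistent with the small effect of the Hessian approximation reported there. Our lower bounds concern rules for general pencils. They do not apply to methods that work only when $R_y-R_x$ has rank one, as it does in that model.

## 5. CONCLUSIONS

The linear convergence of the modified Newton rule is unavoidable for globally convergent rules of the form (3). We have determined the degree needed for a prescribed factor up to absolute constants. Rational machines can recover Newton speed, and the least possible worst-case number of superstable equilibria is $2^{M-1}$, apart from a null set of pencils.

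These bounds concern degree and equilibria, rather than operation counts. They do not cover algorithms that branch, extract roots, or have a vanishing denominator at the limit.

## APPENDICES

### A. PROOFS OF LEMMA 1 AND THEOREM 2

*Null sets.* Where the eigenvalues are distinct, eigenvalues and eigenvectors can be chosen to depend smoothly on the pencil. Hence (4) is a submersion there, and the preimage of a null set of pencils is null. Every pencil with distinct eigenvalues arises with $x\in(0,1)^m$. Therefore a measurable set of pencils is null if and only if its preimage in that region is null. The sets of pencils whose size we determine below and in Appendix E are semialgebraic, hence measurable.

*Proof of Lemma 1.* By Fubini's theorem, for almost every $(U,\lambda)$, the hypotheses on the rule hold for almost every $x$. Fix such a pair, and put $z_u=(u,\dots,u)$. Since $R_y$ is affine in $x$, the polynomial $Q(x)=D(R_y,R_x,z_u)$ has degree at most $d$. By (a), $Q\not\equiv0$.

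For almost every $x\in(0,1)^m$, (a) and (b) give

$$N(R_y,R_x,z_u)=Q(x)u.$$

Both sides are polynomials, so this holds for all $x$. Thus the circle through $z_u$ consists of fixed points whenever $Q(x)\neq0$, even if $u$ is not principal.

The first block row of the Jacobian at $z_u$ is $(\partial_zN-u\,\partial_zD)/Q$. The other block rows are constant shifts. The tangent $jz_u$ does not depend on $x$. In a fixed basis of the quotient space, the Jacobian therefore equals $P(x)/Q(x)$, with $\deg P\le d$. This gives the formula for the local factor, and (6) follows by continuity.

Now take a pencil (4) that satisfies (b), with $\max_ix_i>1$ and $Q(x)\ne0$. Near $z_u$, phase rotation acts freely, and the rule induces a smooth map on the quotient manifold. Its Jacobian is $P/Q$. If $\operatorname{spr}P<|Q|$, an open set of states approaches the circle through $z_u$, contradicting (b). So (5) holds almost everywhere in its region, and everywhere by continuity. □

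*Proof of Theorem 2.* If $P(x)$ were nilpotent on a set of positive measure, a fixed power of $P$ would vanish identically. Then (5) would force $Q\equiv0$. Hence, for almost every $(U,\lambda)$, the local factor is positive for almost every $x\in(0,1)^m$. The statement about null sets completes the proof. □

For Remark 6, take the quotient by the complex line $\mathbb Cu$ instead. The Jacobian preserves this line, and the quotient is the Jacobian of the map on directions. An attracting nonprincipal direction again contradicts (b). Lemma 1 therefore holds for this quotient, and the subsequent proofs apply to it.

### B. PROOF OF THEOREM 3

Put $\tilde a=\hat\lambda^{\deg a}a(A/\hat\lambda)$ and $\tilde b=\hat\lambda^{\deg b}b(A/\hat\lambda)$. These matrices are homogeneous polynomials in $R_y$ of degrees $\deg a$ and $\deg b$, and

$$r(A/\hat\lambda)=\frac{\tilde a\operatorname{adj}\tilde b}{\hat\lambda^{\deg a-\deg b}\det\tilde b}.$$

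The denominator is positive. Both numerator and denominator have degree $\deg a+(M-1)\deg b$ in $R_y$. Clearing powers of $\det R_x$ and $w^HR_xw$ gives the form (3). Covariance is immediate.

Write $w=\sum\alpha_iu_i$, and put

$$s^2=\sum|\alpha_i|^2,\quad \pi_i=|\alpha_i|^2/s^2,\quad r_i=r(\lambda_i/\hat\lambda),\quad c=\Big(\sum\pi_ir_i^2\Big)^{1/2}.$$

Since $\hat\lambda=\sum\pi_i\lambda_i$, some index with $\pi_i>0$ has $r_i\ge1$. Thus $c>0$, and the update $\pi_i^+=\pi_ir_i^2/c^2$ is continuous on the simplex. By (7),

$$\hat\lambda^+-\hat\lambda=c^{-2}\sum_i\pi_i(\lambda_i-\hat\lambda)(r_i^2-1)\ge0.$$

Equality holds only if $\lambda_i=\hat\lambda$ on the support of $\pi$. Hence $\hat\lambda[n]$ increases to a limit $\lambda_\infty$, and every limit point of $\pi[n]$ is supported on $\{i:\lambda_i=\lambda_\infty\}$. In particular, $c[n]\to1$.

We always have $r_1\ge1$, so $\pi_1[n]>0$. If $\lambda_\infty<\lambda_1$, then $\pi_1^+/\pi_1\to r(\lambda_1/\lambda_\infty)^2>1$, which contradicts $\pi_1\le1$. Therefore $\pi_1[n]\to1$.

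The length satisfies $s^+=2cs/(1+s^2)\le c$, so $\limsup s[n]\le1$. Fix $0<\epsilon<1$. For large $n$, a length below $1-\epsilon$ grows by at least a fixed factor greater than one, and a length in $[1-\epsilon,1+\epsilon]$ stays in that interval. Hence $s[n]\to1$. The phase of $\alpha_1$ never changes, so $w[n]\to\gamma u_1$.

At $u_1$, the Rayleigh quotient is stationary, and so is $2s/(1+s^2)$. The radial multiplier is therefore zero, and the multiplier on $\mathbb Cu_i$ is $r(\lambda_i/\lambda_1)$. □

The same argument applies to (2), with $r(x)=x$ and $s^+=2cs/(c^2+s^2)$. That rule is globally convergent with local factor $\lambda_2/\lambda_1$.

### C. PROOF OF THEOREM 4

For the lower bound, we show that every integer $1\le k\le m$ with $k^2\delta<1$ satisfies

$$k\,\ln\frac1{k^2\delta}\,\ln\frac1\rho\le2\pi^2d. \tag{C.1}$$

We restrict $P$ and $Q$ to an ellipse that passes $k$ times between the regions in (5) and (6).

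*Step 1: the ellipse.* Put $\theta_0=\pi/(2k)$ and

$$x_i(\theta)=\frac{\cos^2((\theta-2\pi i/k)/2)}{\cos^2(\theta_0/2)},\qquad 1\le i\le m.$$

Each coordinate is a nonnegative trigonometric polynomial of degree one. For an integer $l$ and $|\psi|\le\theta_0$,

$$\max_ix_i\Big(\theta_0+\frac{2\pi l}k+\psi\Big)=\frac{\cos^2((\theta_0+\psi)/2)}{\cos^2(\theta_0/2)}. \tag{C.2}$$

For $k^2\delta\le t\le1$, define

$$\theta_l^\pm(t)=\theta_0+\frac{2\pi l}{k}\pm\frac2k\arctan t.$$

At $\theta_l^-(t)$, the maximum (C.2) is at least one. The derivative of $\ln\cos^2(\phi/2)$ is at most $-\theta_0/2$ on $[\theta_0,\pi)$, and $\arctan t\ge\pi t/4$. So at $\theta_l^+(t)$ the maximum is at most

$$\exp\Big(-\frac{\pi^2t}{8k^2}\Big)\le e^{-\pi^2\delta/8}<e^{-\delta}.$$

Translate the ellipse by a small vector with positive entries, chosen so that $Q$ does not vanish identically on it. The restrictions $P(\theta)$ and $Q(\theta)$ are trigonometric polynomials of degree at most $d$. They satisfy (5) at every $\theta_l^-(t)$ and (6) at every $\theta_l^+(t)$.

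*Step 2: a scalar estimate.* Define

$$I_\pm(h)=\sum_{l=0}^{k-1}\int_{k^2\delta}^1h(\theta_l^\pm(t))\,\frac{dt}t.$$

Note that $I_\pm(1)=k\ln(1/(k^2\delta))$. We claim that every nonzero complex trigonometric polynomial $f$ of degree at most $n$ satisfies

$$|I_-(\ln|f|)-I_+(\ln|f|)|\le\pi^2n. \tag{C.3}$$

Up to a constant, $|f|$ is a product of at most $2n$ factors $|e^{j\theta}-\zeta|$. For one factor, put $\beta=\zeta^ke^{-jk\theta_0}$. Then

$$\prod_{l=0}^{k-1}\big|e^{j\theta_l^\pm(t)}-\zeta\big|=\big|e^{\pm2j\arctan t}-\beta\big|=\frac{|1-\beta\pm jt(1+\beta)|}{\sqrt{1+t^2}}.$$

The ratio of the two products is either identically one or $|t-\omega|/|t+\omega|$ for some complex $\omega\ne0$. The factor therefore contributes, in absolute value, at most

$$\int_0^\infty\ln\left|\frac{t+|\omega|}{t-|\omega|}\right|\frac{dt}t=4\sum_{i\ge0}\frac1{(2i+1)^2}=\frac{\pi^2}2.$$

This proves (C.3). Its right side does not depend on $k$, although $I_\pm$ each contain $k$ arcs.

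*Step 3: the spectral radius.* By (5), no power $P(\theta)^n$ vanishes identically. Let $\Gamma$ have independent standard complex Gaussian entries. For any matrix $X\ne0$, the variable $\ln|\operatorname{tr}(\Gamma X)|-\ln\|X\|_F$ has an integrable law that does not depend on $X$. Apply (C.3) to $\operatorname{tr}(\Gamma P(\theta)^n)$ and average over $\Gamma$. This gives

$$I_-(\ln\|P^n\|_F)\le I_+(\ln\|P^n\|_F)+\pi^2nd.$$

Along $n=2^i$, the functions $n^{-1}\ln\|P^n\|_F$ are bounded above and decrease to $\ln\operatorname{spr}P$. Monotone convergence and Step 1 yield

$$\begin{aligned}
I_-(\ln|Q|)&\le I_-(\ln\operatorname{spr}P)\le I_+(\ln\operatorname{spr}P)+\pi^2d\\
&\le I_+(\ln|Q|)+I_+(1)\ln\rho+\pi^2d.
\end{aligned}$$

Applying (C.3) to $Q$ proves (C.1).

If $\kappa\ge2$, take $k=\lfloor\kappa/2\rfloor\ge\kappa/4$. Then $k\ln(1/(k^2\delta))\ge\Psi/4$. If $\kappa<2$, take $k=1$ and use $\Psi\le2\ln(e/\delta)\le5\ln(1/\delta)$. In both cases, $d\ge\Psi\ln(1/\rho)/(10\pi^2)$, which gives the lower bound.

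*Step 4: the upper bound.* Put $n=\lceil2\kappa\rceil\le3\kappa$ and $h=n^{-2}$. Convexity of $T_n$ on $[1,\infty)$ gives

$$T_n\Big(\frac2{1-h}-1\Big)\ge1+2n^2h=3.$$

Hence $|C_{n,1-h}|\le1/3$ on $[0,1-h]$. Also, $0<B_\xi(x)\le1/5$ when $\xi\le1-x\le2\xi$. Indeed, with $v=(1-x)/\xi$, the upper inequality is equivalent to $(v-1)(v-2)\le0$.

Let $\nu\ge0$ be the least integer with $2^\nu\delta/2\ge h$, and set

$$r_0=C_{n,1-h}\prod_{i=0}^{\nu-1}B_{2^i\delta/2}.$$

All factors have modulus at most one on $[0,1]$. At each point of $[0,1-\delta/2]$, at least one has modulus at most $1/3$. This interval contains $[0,e^{-\delta}]$.

If $\nu>0$, minimality gives $2^\nu<1/(\kappa^2\delta)$, and hence $\kappa=M-1$. In either case, the degree bound of Theorem 3 for $r_0$ is

$$n+2\nu M\le3\kappa+4\kappa\log_2\frac1{\kappa^2\delta}\le6\Psi.$$

Raise $r_0$ to the power $\lceil\ln(1/\rho)/\ln3\rceil\le2\ln(1/\rho)$ and apply Theorem 3. □

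### D. PROOF OF THEOREM 5

We use two classical inequalities [19]. A real polynomial of degree at most $d$ that is bounded in modulus by one on $[0,1]$ has derivative bounded there by $2d^2$ (Markov). If instead it is bounded by one on $[0,\eta]$, with $\eta<1$, its modulus at $1$ is at most $T_d(2/\eta-1)$ (Chebyshev). The second inequality extends to complex coefficients by rotating and taking real parts.

Put $\eta=e^{-\delta}$ and take $P,Q$ from Lemma 1. Scale both so that $\max_{[0,\eta]^m}|Q|=Q(x^*)=1$. Let $x^{i,t}$ be $x^*$ with coordinate $i$ replaced by $t$, and put

$$V(t)=\sum_{i=1}^m\big(1-Q(x^{i,t})\big).$$

Fix $t\in[0,\eta]$, and replace each coordinate of $x^*$ by $t$ independently with probability $q$. The expectation of $Q$ is a polynomial in $q$ of degree at most $d$. It is bounded by one on $[0,1]$, and its derivative at zero is $-V(t)$. Thus $|V|\le2d^2$ on $[0,\eta]$, and $|V(1)|\le2d^2T$. For some $i$, (5) therefore gives

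$$\operatorname{spr}P(x^{i,1})\ge Q(x^{i,1})\ge1-\varepsilon. \tag{D.1}$$

By (6), $\operatorname{spr}P(x^{i,t})\le\rho$ for $t\in[0,\eta]$. Let $L$ be the order of the matrix $P$. The polynomial $\operatorname{tr}\big(P(x^{i,t})^n\big)$ has degree at most $nd$ and is bounded there by $L\rho^n$. At $t=1$, its modulus is at most

$$L\rho^nT_{nd}(2/\eta-1)=L\rho^nT_n(T)\le L(2\rho T)^n.$$

Since $\operatorname{spr}X=\limsup_n|\operatorname{tr}X^n|^{1/n}$, (D.1) implies $2\rho T\ge1-\varepsilon$.

Now suppose that the rule is covariant and $p=1$. The matrices

$$S=U\operatorname{diag}(1,e^{j\phi_1},\dots,e^{j\phi_m})U^{-1}$$

fix the pencil and $u$, so they commute with the Jacobian. On the quotient, the Jacobian must act by a real scalar on $\mathbb Ru$ and by a complex scalar on the line of each other column of $U$. Thus $\operatorname{spr}P$ is the maximum modulus of finitely many scalar polynomials of degree at most $d$. Applying Chebyshev's inequality to each gives $\operatorname{spr}P(x^{i,1})\le\rho T$. This proves (12).

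The last assertion follows from Theorem 3. □

### E. PROOF OF THEOREM 7

A superstable equilibrium attracts an open set. Hence, for almost every pencil, every superstable equilibrium outputs a nonzero principal eigenvector, and at least one exists. Fix $(U,\lambda)$ for which this holds for almost every $x$, and put $t_i=1-x_i$.

Let $n(t)$ count the superstable equilibria whose output lies in $\mathbb Cu$. For almost every $t\in(0,1)^m$, this is the total count and is positive. For almost every $t\in(-\infty,1)^m$ with a negative coordinate, it is zero.

*Step 1: $n(t)$ is a sum of signs.* Put $J=\partial F/\partial z$ and introduce one more real unknown $v$. The equilibria counted by $n(t)$ are the real solutions of

$$vD=1,\qquad D(F-z)=0,\qquad (D^2J)^L=0,\qquad DW\in\mathbb Cu. \tag{E.1}$$

After separating real and imaginary parts, these are polynomial equations over the field $K=\mathbb R(t)$. At any solution over the algebraic closure of $K$, the Jacobian of $D(F-z)$ is $D(J-I)$. It is invertible because $J$ is nilpotent. All solutions are therefore isolated, and the quotient of $K[z,v]$ by these equations is finite-dimensional.

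We use Hermite's theorem [20, Chapter 2, Section 5]: for a zero-dimensional real polynomial system, the number of distinct real solutions is the signature of the trace form on its quotient algebra. This form sends $(f,g)$ to the trace of multiplication by $fg$.

Diagonalize the trace form over $K$. After multiplication by squares, its nonzero diagonal entries are polynomials $c_1(t),\dots,c_q(t)$. Outside a proper algebraic set of values of $t$, a Gröbner basis, the multiplication table, and the diagonalization all specialize. For those $t$,

$$n(t)=\Sigma(t):=\sum_{i=1}^q\operatorname{sign}c_i(t).$$

Where no $c_i$ vanishes, $\Sigma$ is locally constant. At all such points of $(-\infty,1)^m$, it is therefore positive if all coordinates are positive, and zero if some coordinate is negative. Since $\Sigma\equiv q\pmod2$, the number $q$ is even. This proves the parity statement on the slice.

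*Step 2: summing over orthants.* Let the integer $B$ exceed all degrees of the $c_i$, and put $t^0=(\epsilon,\epsilon^B,\dots,\epsilon^{B^{m-1}})$. Distinct monomials of $c_i$ give distinct powers of $\epsilon$. For small $\epsilon>0$, a single monomial therefore determines the sign of $c_i$ at all the points

$$t^\omega=(\omega_1t_1^0,\dots,\omega_mt_m^0),\qquad\omega\in\{-1,1\}^m.$$

So $\operatorname{sign}c_i(t^\omega)$ is, up to sign, a product of some of the $\omega_l$. Its sum over $\omega$ is $0$ or $\pm2^m$. Hence $\sum_\omega\Sigma(t^\omega)$ is divisible by $2^m$.

Only the term with all $\omega_l=1$ is nonzero, and it is positive. Thus $\Sigma\ge2^m$ in a neighborhood of $t^0$.

These conclusions hold for almost every $(U,\lambda)$. By Fubini's theorem and Appendix A, the count is even for almost every pencil and at least $2^m$ on a set of positive measure. That set is semialgebraic, so it has nonempty interior. □

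### F. PROOF OF THEOREM 8

By the Courant–Fischer theorem, the roots of $\chi_k$ and $\chi_{k+1}$ are real and interlace. Their resultant is a polynomial in the pencil. It is nonzero when $R_x=I$ and $R_y$ is an irreducible tridiagonal matrix, so the hypothesis holds almost everywhere.

Under the hypothesis, interlacing is strict. Then $\chi_k/\chi_{k+1}$ has simple poles with positive residues, and differentiation shows that $E_k>0$ for every real $\tau$. Hence $f_k$ is defined everywhere. Write $f_k=y(1+s)$. Since $|s|\le1/4$, each $y_k$ keeps its sign.

*Step 1: one coordinate with an exact shift.* Let $\mu_k$ be the largest root of $\chi_k$, and put $\Delta_k=\mu_{k+1}-\mu_k>0$. Take $\sigma=\mu_k$ and $X=y^2/\Delta_k$. Write the remaining roots of $\chi_{k+1}$ as $\mu_k-a_i$, and those of $\chi_k$ as $\mu_k-b_i$. Then

$$0<a_1<b_1<\dots<b_{k-1}<a_k.$$

For $X\ne0,1$, logarithmic differentiation gives

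$$H:=\frac{E_k}{G_k}=\frac1{X-1}+\vartheta,\qquad
\vartheta=\sum_{i=1}^k\frac{y^2}{y^2+a_i}-\sum_{i=1}^{k-1}\frac{y^2}{y^2+b_i}. \tag{F.1}$$

Here $0<\vartheta<1$, because $\vartheta$ is an alternating sum of decreasing terms in $(0,1)$. Moreover,

$$s=-\frac{H}{2(H^2+1)},\qquad X^+=X(1+s)^2.$$

If $X>1$, then $H>1/(X-1)$, and

$$0<-s\le\min\{1/4,(X-1)/2\}<1-1/X.$$

If $0<X<1$, then $H<-X/(1-X)$, and

$$0<s<\frac{1-X}{2X}<\frac1X-1.$$

In both cases, $X^+$ lies strictly between $X$ and $1/X$. Thus

$$|\ln X^+|<|\ln X|\qquad(X>0,\ X\ne1). \tag{F.2}$$

Near $X=1$, (F.1) gives $s=-(X-1)/2+O((X-1)^2)$. So $y=\pm\sqrt{\Delta_k}$ are fixed points, and $\partial f_k/\partial y=0$ there.

*Step 2: a converging shift.* At $(\sigma,y)=(\mu_k,0)$, we have $s=1/4$. As polynomials in $y^2$, both $E_k$ and $G_k$ have degree $2k$ and the same leading coefficient, which does not depend on $\sigma$. Hence $s\to-1/4$ as $|y|\to\infty$, uniformly for bounded $\sigma$.

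Fix $\epsilon>0$. There is $c>0$ such that, for all $\sigma$ sufficiently close to $\mu_k$,

$$|\ln X^+|\le|\ln X|-c\ \text{ if }|\ln X|\ge\epsilon,\qquad |\ln X^+|\le\epsilon\ \text{ if }|\ln X|\le\epsilon.$$

For large $|\ln X|$, this follows from the two limiting values of $s$. On the remaining compact range, it follows from (F.2) and continuity. Consequently, if $\sigma_k[n]\to\mu_k$ and $y_k[0]\ne0$, then $y_k[n]^2\to\Delta_k$ and $\sigma_{k+1}[n]\to\mu_{k+1}$.

*Step 3: the full iteration.* Since $\sigma_1=\mu_1$, induction gives convergence to one of the $2^{M-1}$ equilibria

$$(\pm\sqrt{\Delta_1},\dots,\pm\sqrt{\Delta_{M-1}}).$$

At such a point, suppose that the differential of $\sigma_k$ with respect to the state is zero, as it is for $k=1$. By Step 1, the differential of $y_k^+$ is zero, and hence so is that of $\sigma_{k+1}$. The whole Jacobian vanishes, which gives quadratic convergence.

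There is no other superstable equilibrium, since its open basin would contain a state with all coordinates nonzero.

Finally, $\sigma_1+\sum_k\Delta_k=\mu_M=\lambda_1$. The limiting output lies in the kernel of $\lambda_1R_x-R_y$, and its last entry is $\chi_{M-1}(\lambda_1)\ne0$. □
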